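# The Cost of Initialization in In-Context Estimation for Parametric ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can estimate the parameters of an ordinary differential equation (ODE) from noisy observations given in context. The construction of Ahmed and Yang starts by comparing $N$ candidate parameters, so its width is linear and its parameter count quadratic in $N$. We determine how far this cost can be reduced for the Stuart–Landau oscillator, where $N$ is proportional to the range of the unknown frequency. For constant-depth transformers with $k\ge2$ softmax attention layers, $N^{o(1)}$ parameters and polynomially bounded weights, the critical context length is $N^{1/k}$. Above it, $\operatorname{polylog}N$ parameters locate the frequency to constant accuracy. Below it, no choice of weights asymptotically beats ignoring the data. This lower bound is unconditional. With unrestricted depth, context length and model size can both be reduced to $N^{O(1/\log\log N)}$, which is optimal if learning with errors is exponentially hard.

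## 1 Introduction

Fitting a parametric ODE to a noisy trajectory is usually a nonconvex problem. Oscillating systems are the standard example: the least-squares loss has spurious minima across the whole frequency range, and local optimization needs a starting point near the true frequency.

*In-context learning* replaces the fitting procedure by one forward pass of a pretrained network. Ahmed and Yang [1] showed that a transformer can estimate identifiable ODE parameters from $n$ observations with error $O(\sqrt{\log n/n})$. Their network evaluates the loss on a net of $N$ candidates and then runs gradient descent. Its width contains a factor $N$ and its parameter count a factor $N^2$, and they ask for a cheaper initialization. Attention is used there only to average, which suggests two questions: *Can attention between observations replace the search over candidates? If so, how long must the context be?*

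We answer both for the Stuart–Landau system from the experiments of [1], with frequency in $[-\Lambda,\Lambda]$. This family satisfies the assumptions of [1] uniformly in $\Lambda$ and has $N\asymp\Lambda$. Lower bounds for it therefore limit every general improvement of their theorem.

### 1.1 Main contributions

**1. An unconditional lower bound.** A small constant-depth transformer with $k$ attention layers cannot estimate the frequency or predict the trajectory from $N^{1/k-\varepsilon}$ observations, however it is pretrained (Theorem 1). Statistically, $O(\log N)$ observations suffice.

**2. A matching construction.** With $k$ attention layers and $N^{1/k}\operatorname{polylog}N$ observations, $\operatorname{polylog}N$ parameters locate the frequency (Theorem 2). Local refinement then recovers the rate of [1] (Corollary 4).

**3. The cost at unrestricted depth.** Under exponential hardness of learning with errors (LWE), the least achievable product of context length and model size is $N^{\Theta(1/\log\log N)}$ (Theorem 5).

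### 1.2 Related work

Counting oscillations to prove depth lower bounds is Telgarsky's method for feedforward networks [13]. For transformers, depth hierarchies are known under causal masking [4, 15]. Chen, Peng and Wu [4] also show that strong lower bounds for unmasked transformers on discrete inputs would imply new circuit lower bounds. We avoid this barrier because observation times enter as real numbers. The closest lower bound is that of Dooley et al. [6]: real-valued softmax transformers cannot read beyond the first $O(n^4)$ bits of an input. That resolution rules out nothing here once $n\ge\log N$. With polynomially bounded weights, we bound the number of oscillations by roughly $n^k$ and show that the exponent is attained. The main step extends the Davenport–Schinzel analysis of upper envelopes [12] from the maximum to the softmax.

Our construction adapts the collision trees of Blum, Kalai and Wasserman [2] and Wagner [14]. Combining samples to shrink a Fourier search goes back to Bleichenbacher; see [5]. Lin and Vasudevan [8] analyze the tree that keeps all matching pairs. An attention head returns only one neighbor, so we give a separate analysis. Nearest-neighbor retrieval by quadratic scores is a known device (see, e.g., [16]), and our decoder follows Kitaev's phase estimation [7].

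Theorem 5 adapts the exchange of dimension for modulus due to Brakerski et al. [3], and uses Stefanski's imaginary-noise identity [11] to reach the observation model of [1]. Related hardness for high-dimensional periodic neurons appears in [10].

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Preliminaries and Problem Formulation

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i=\sqrt{-1}$. Constants $C,c>0$ may change between occurrences and depend only on the noise level $\sigma$ and on any subscripts. We assume $\Lambda\ge C$ throughout.

### 2.1 ODE and pretraining setup

The Stuart–Landau equation is $\dot x=(a-|x|^2+\mathrm i\omega)x$ with $x(0)=x_0$. The parameter $\theta=(x_0,a,\omega)$ lies in
$$\Theta_0(\Lambda)=\{1/2\le|x_0|\le1,\ \ 1/4\le a\le1,\ \ |\omega|\le\Lambda\}.$$
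The solution is
$$x(\theta,t)=\frac{x_0e^{(a+\mathrm i\omega)t}}{\big(1+2|x_0|^2\int_0^te^{2as}ds\big)^{1/2}}=r(t)e^{\mathrm i(\varphi+\omega t)},\qquad r(t)\in[1/2,1].\tag{1}$$
A context consists of $n$ independent pairs $(t_i,Y_i)$, where $t_i$ is uniform on $[0,1]$ and $Y_i=x(\theta,t_i)+\sigma\xi_i$ with independent $\xi_i\sim N(0,I_2)$.

The lower bounds use only the tasks with $x_0=a=1$, for which $x(\theta,t)=e^{\mathrm i\omega t}$. Write $\mathbb E_\omega$ for expectation under such a task. Write $\mathbb E_\emptyset$ for expectation when each phase $\omega t_i$ is replaced by an independent uniform angle.

For pretraining, $\omega$ is uniform on $[-\Lambda,\Lambda]$. The estimation risk is $\mathcal R_{\rm est}(\mathcal T)=\mathbb E(\mathcal T-\omega)^2$. The prediction risk at a query time $\tau>0$ is $\mathcal R_{\rm pred}(\mathcal T)=\mathbb E|\mathcal T-e^{\mathrm i\omega\tau}|^2$. The constant output $0$ has risks $\Lambda^2/3$ and $1$.

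### 2.2 Transformer architecture

We use the bounded architecture of [1, Section 3.3]. Each token $(t_i,Y_i)$, with $\tau$ appended for prediction, is clipped coordinatewise to $[-R_1,R_1]$ and mapped linearly into $\mathbb R^W$. Each of $L$ blocks then applies
$$z_i\mapsto W_2\sigma_2(W_1z_i+b_1)+b_2,\qquad \sigma_2(s)=(s_+)^2,$$
followed by
$$z_i\mapsto z_i+\sum_{h=1}^H\frac{\sum_je^{\langle Q_hz_i,K_hz_j\rangle}V_hz_j}{\sum_je^{\langle Q_hz_i,K_hz_j\rangle}}.$$
After each of these maps, tokens are projected onto the ball of radius $R_2$. The output is a linear image of the token at a fixed position, projected onto the ball of radius $R_3$.

**Definition 1.** For $1\le k\le L$ and $R\ge2$, the class $\mathfrak T(L,k,W,H,R)$ consists of these transformers with $R_1,R_2,R_3\in[1,R]$, all operator norms and bias norms at most $R$, and nonzero value matrices in at most $k$ blocks. We call those blocks the *attention layers*.

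The weights may depend on $n$ and $\Lambda$.

## 3 Theoretical results

### 3.1 Lower bound for estimation and prediction

**Theorem 1 (Transformers miss high frequencies).** *Let $\mathcal T\in\mathfrak T(L,k,W,H,R)$, let $\eta>0$, and put $G=nWHR\Lambda$ and*
$$\Delta=W^L(nH)^k\min\big\{C_{L,\eta}G^\eta,\ \ n^k(L\log G)^{CL}\big\}.$$
*For $\|v\|\le1$, let $F$ be $\langle v,\mathcal T\rangle$ clipped to $[-1,1]$. Then*
$$|\mathbb E_\omega F-\mathbb E_\emptyset F|\le\Delta/|\omega|\qquad(0<|\omega|\le\Lambda).\tag{2}$$
*Consequently, for scalar and planar outputs respectively,*
$$\mathcal R_{\rm est}(\mathcal T)\ge\frac{\Lambda^2}3-2\Lambda\Delta,\qquad \mathcal R_{\rm pred}(\mathcal T)\ge1-\frac2{\Lambda\tau}-12\sqrt{\Delta/\Lambda}.$$

To detect frequency $\omega$, the output must oscillate about $|\omega|$ times in total as the observation times are varied one at a time. The proof shows that an attention layer multiplies this total by roughly $n$, although it computes $n^2$ scores.

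The second term in the minimum allows growing depth. If $n$, $W$, $H$ and $\log R$ are polylogarithmic in $\Lambda$, then improving the trivial risk by a constant factor requires depth $\Omega(\log\Lambda/\log\log\Lambda)$.

### 3.2 Transformer construction for estimation

**Theorem 2 (Transformer locates the frequency).** *Let $k\ge2$, $K=\lceil C^{2^k}\log^2\Lambda\rceil$ and $n\ge K\Lambda^{1/k}$. There is a transformer*
$$\mathcal T\in\mathfrak T\big(Ck,\ k,\ K,\ K,\ (n\Lambda)^{C2^k}\big)$$
*with $|\mathcal T|\le\Lambda$ such that, for every $\theta\in\Theta_0(\Lambda)$, $|\mathcal T-\omega|\le2$ with probability at least $1-\Lambda^{-2}$. In particular, $\mathcal R_{\rm est}(\mathcal T)\le8$.*

Multiplying observations adds their phases, so a product behaves like an observation taken at the sum of their times. Each attention layer brings such a sum about $n$ times closer to a prescribed value. After $k$ layers the network can, in effect, choose its sampling times to accuracy $1/\Lambda$.

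The two theorems give the same exponent.

**Corollary 3 (Critical context length).** *Fix $k\ge2$ and $\gamma>0$, and let $n=\lceil\Lambda^\gamma\rceil$ with $\Lambda\to\infty$. Consider constant-depth transformers with $k$ attention layers and $R=\Lambda^{O(1)}$.*

1. *If $\gamma>1/k$, one with $\operatorname{polylog}\Lambda$ parameters has $\mathcal R_{\rm est}\le8$.*
2. *If $\gamma<1/k$, every one with $WH=\Lambda^{o(1)}$ has $\mathcal R_{\rm est}\ge(1-o(1))\Lambda^2/3$.*

They also give a strict hierarchy for unmasked softmax transformers. When $1/k<\gamma<1/(k-1)$, $k$ attention layers succeed with $\operatorname{polylog}n$ parameters, while $k-1$ layers need $n^{\Omega(1)}$ parameters at every constant total depth.

Our initialization can be combined with the estimator of [1].

**Corollary 4 (Full parameter recovery).** *Fix $k\ge2$ and $\alpha\in(0,1)$. For $\Lambda\ge C_{k,\alpha}$ and $n\ge K\Lambda^{1/k}$, there is a transformer in the sense of [1, Definition 3], with $\operatorname{polylog}n$ parameters, such that for every $\theta\in\Theta_0(\Lambda)$,*
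$$\|\widehat\theta-\theta\|\le C_\alpha\sqrt{\log n/n}$$
*with probability at least $1-\alpha$.*

The factor $N^2$ has disappeared from the parameter count. The refinement uses additional layers, so the optimality in Corollary 3 concerns the initialization stage.

### 3.3 Guarantees at unrestricted depth

Theorem 1 says nothing at depth $\log\Lambda$, where a network can read the relevant digits of each time. For that regime we use the exponential hardness of LWE [9]. Let $Q$ be the least prime exceeding $d^6$.

**Assumption 1 (Exponential hardness of LWE).** There is $c_0>0$ such that the following holds for all large $d$. Let $\mathbf a$ be uniform on $\mathbb Z_Q^d$ and $e\sim N(0,d^2/Q^2)$. Given independent samples $(\mathbf a,\ \langle\mathbf a,s\rangle/Q+e\bmod1)$, no randomized Boolean circuit of size $2^{c_0d}$ outputs $s$ with probability at least $2^{-c_0d}$ for every $s\in\mathbb Z^d$ with $\|s\|\le d^2$.

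**Theorem 5 (Optimal total cost).** *Let $\operatorname{cost}(\Lambda)$ be the infimum of $nLWH\log R$ over all context lengths $n$ and all $\mathcal T\in\mathfrak T(L,L,W,H,R)$ such that $|\mathcal T-\omega|\le2$ with probability at least $1/2$ for every $\theta\in\Theta_0(\Lambda)$. Unconditionally,*
$$\operatorname{cost}(\Lambda)\le\Lambda^{O(1/\log\log\Lambda)}.$$
*Under Assumption 1, $\operatorname{cost}(\Lambda)\ge\Lambda^{\Omega(1/\log\log\Lambda)}$.*

Under this assumption, no version of [1, Theorem 1] can have both context length and size polylogarithmic in $N$, with weights of polylogarithmic bit length, even in parameter dimension four.

## 4 Discussion

For the Stuart–Landau system, attention can replace exhaustive search, and the number of attention layers determines the context length required. Three questions remain. We have not matched the factor $W^LH^k$ in Theorem 1, so the exact tradeoff at polynomial width is open. Our construction uses the rotational symmetry of the oscillator and does not cover every identifiable family. Finally, Theorem 1 concerns times supplied as real numbers, as in [1]. With an efficiently computable multiscale encoding of time, only the conditional argument of Theorem 5 applies.

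## References

[1] A. Ahmed and Y. Yang. In-context estimation and prediction for parametric ODEs. arXiv:2611.21268, 2026.

[2] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.

[3] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

[4] L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

[5] E. De Mulder, M. Hutter, M. Marson, and P. Pearson. Using Bleichenbacher's solution to the hidden number problem to attack nonce leaks in 384-bit ECDSA. *CHES*, 2013.

[6] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

[7] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

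[8] H. Lin and P. N. Vasudevan. On Wagner's k-tree algorithm over integers. arXiv:2410.06856, 2024.

[9] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[10] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[11] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

[12] E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arith.*, 25, 1974.

[13] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[14] D. Wagner. A generalized birthday problem. *CRYPTO*, 2002.

[15] A. Yang, M. Cadilhac, and D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055, 2025.

[16] C. Yang, N. Srebro, and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

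# Appendices

**Overview.** Appendix A collects background facts. Appendix B proves Theorem 1, Appendix C proves Theorem 2 and the corollaries, and Appendix D proves Theorem 5.

## A Background Results

Squared-ReLU layers can copy and multiply coordinates exactly, at constant cost per operation [1, Lemmas 12 and 13]. We also use the ramp from [1],
$$\chi(z)=2\sigma_2(z)-4\sigma_2(z-\tfrac12)+2\sigma_2(z-1).$$
It takes values in $[0,1]$, vanishes for $z\le0$, and equals $1$ for $z\ge1$.

**Lemma 6 (Davenport–Schinzel bound; a weak form of [12]).** *Suppose a word over $S$ symbols has no two adjacent letters equal and no alternating subsequence $\alpha\beta\alpha\beta\cdots$ longer than $s$. Then its length is at most $C_sS\log(2S)$.*

**Lemma 7 (Uniform identifiability).** *With the convex search set $\Theta=\{|x_0|^2+a^2\le4,\ |\omega|\le\Lambda+1\}$, Assumptions 1 and 2 of [1] hold with constants independent of $\Lambda$, and $N\asymp\Lambda$. They also hold for $\Theta_0(3)$ inside the ball of radius $4$.*

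*Proof.* By (1), the solution is real-analytic, and its $\theta$-derivatives of order at most three are bounded independently of $\omega$. The map
$$\theta\mapsto(x(0),\dot x(0))=\big(x_0,\ (a-|x_0|^2+\mathrm i\omega)x_0\big)$$
is injective with injective differential where $x_0\ne0$. Thus the trajectory determines $\theta$ and the sensitivity matrix is positive definite. By [1, Lemma 17], these two properties give local curvature and global separation on each fixed compact family.

The population loss depends on the two frequencies only through their difference. Integrating its cross term by parts shows that it is at least $1/8$ once this difference exceeds a constant. The constants are therefore uniform in $\Lambda$. The net in [1] then has constant mesh, so $N\asymp\Lambda$. ∎

Sub-Gaussian concentration and a union bound over such a net also show that least squares locates $\omega$ to constant accuracy from $O(\log\Lambda)$ observations.

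## B Proofs for the Lower Bound

A *spline* is a piecewise polynomial function, possibly discontinuous. Approximation is uniform in Euclidean norm, apart from finitely many points. Fix $\Gamma\ge4$, an integer $q\ge1$, and $b\ge2$ with $b^q\ge\Gamma^3$. Put $\Xi=qb\log\Gamma$.

### B.1 Piecewise polynomial approximation

Let $p$ be a polynomial of degree at most $d$ with $\|p\|\le A$ on an interval $I$. Markov's inequality gives $\|p^{(j)}\|\le A(2d^2/|I|)^j$ on $I$. Summing the Taylor series, for $\kappa\ge2d^2$ we get
$$\|p(z)-p(t)\|\le4Ad^2/\kappa\qquad(t\in I,\ z\in\mathbb C,\ |z-t|\le|I|/\kappa).\tag{3}$$

**Lemma 8 (Analytic pieces and projections).**

1. *Suppose $f$ extends holomorphically, with norm at most $\Gamma^2$, to the disc of radius $|I|/\kappa$ about each point of $I$. Then on $I$ it is within $1/\Gamma$ of a degree-$q$ spline with $\lceil\kappa b\rceil$ pieces.*
2. *Let $p$ have degree at most $2q$ and norm at most $\Gamma$ on $I$. Its projection onto the ball of radius $\rho\in[1,\Gamma]$ is within $1/\Gamma$ of a degree-$q$ spline with at most $\Xi^C$ pieces.*

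*Proof.* For part 1, split $I$ equally and use Taylor polynomials at the midpoints. By Cauchy's estimates, the error is at most $\Gamma^2\sum_{j>q}(2b)^{-j}\le1/\Gamma$.

For part 2, cut $I$ where $p^\top p$ crosses a level $2^j\rho^2$ with $j\ge0$. This gives $O(q\log\Gamma)$ intervals. On each, either the projection is $p$, or it is $\rho p/(p^\top p)^{1/2}$ with $A\le p^\top p\le2A$ for some $A>0$. In the second case, (3) with $\kappa=256q^2$ gives $\operatorname{Re}p^\top p\ge A/2$ and $\|p\|\le2\sqrt{2A}$ on the discs. The extension has norm at most $4\rho$, so part 1 applies. ∎

The next lemma is the main step. A softmax average needs only about as many pieces as its inputs have in total.

**Lemma 9 (Softmax has nearly linear complexity).** *Let $n\le\Gamma$. For $j\le n$, let $(s_j,v_j)$ be a spline on $[0,1]$ of degree at most $2q$, with $|s_j|,\|v_j\|\le\Gamma$. Suppose these splines have $S$ pieces in total. Then $\sum_je^{s_j}v_j/\sum_je^{s_j}$ is within $2/\Gamma$ of a degree-$q$ spline with at most*
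$$\Xi^C\,S\,\min\{n,\ C_q\log(2S)\}$$
*pieces.*

*Proof.* The breakpoints divide $[0,1]$ into at most $S$ cells. Put $g_j=\max_ls_l-s_j$ and $D=\log(2\Gamma^3)$. A *crossing* in a closed subinterval of a cell is an index $j$ and two points $u,w$ of the subinterval with
$$g_j(u)\le D,\qquad g_j(w)\ge3bD.$$
Sweep each cell from left to right, ending the current interval as soon as it contains a crossing. By uniform continuity the sweep terminates. Let $E$ be the number of intervals ended in this way, so that there are at most $S+E$ intervals in all. By minimality and continuity, on each interval every $j$ satisfies either $g_j\ge D$ throughout or $g_j\le3bD$ throughout.

*Step 1: approximation on one interval.* Keep only the indices with $g_j\le3bD$ throughout. The others have total softmax weight at most $ne^{-D}$. Removing them changes the average by at most $2\Gamma ne^{-D}\le1/\Gamma$.

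Subtract one retained score from all retained scores. The resulting polynomials are bounded by $3bD$. By (3) with $\kappa=Cq^2bD$, each changes by at most $1/4$ from the center of any of the discs, and $\|v_j\|\le2\Gamma$ there. Each exponential thus has relative change at most $1/3$. The denominator has real part at least $2/3$ of its value at the center, so the quotient is holomorphic and bounded by $4\Gamma$. Lemma 8 gives $\Xi^C$ pieces.

*Step 2: encoding the crossings as a word.* It remains to bound $E$. Choose one crossing $(j,u,w)$ in each of the $E$ intervals. Add independent uniform $[0,1]$ constants to the $n$ scores, obtaining $\tilde s_l$. For a given interval, the probability that two of the values $\tilde s_l(u)$ lie within $\delta=1/(2n^2)$ of each other is at most $1/2$. Fix constants for which at least $E/2$ intervals avoid this event, and keep only those intervals.

Regard the $S$ pieces as symbols. Among the pieces defined on a kept interval $I$, let $\alpha_I$ maximize $b\tilde s(u)-\tilde s(w)$ and let $\beta_I$ maximize $\tilde s(w)$. We claim that $\alpha_I\ne\beta_I$. Write $\tilde m=\max_l\tilde s_l$. At $\beta_I$, the first functional is at most $b\tilde m(u)-\tilde m(w)$. At the crossing index $j$, it exceeds that quantity by at least
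$$(3bD-1)-b(D+1)>0.$$
This proves the claim. List the pairs $\alpha_I\beta_I$ from left to right to form a word.

*Step 3: counting alternations.* Fix two symbols whose domains share a kept interval. Let $p$ be the difference of their perturbed scores. It is a nonzero polynomial, because $|p(u)|\ge\delta$ on that interval.

Call a kept interval in the common domain *exceptional* if $p$ is nonconstant and takes on it one of the values $0$ or $\pm\delta b^r$ with $0\le r\le q+3$. There are $O(q^2)$ exceptional intervals. On any other, $p$ has constant sign. Moreover $|p(w)|<b|p(u)|$, since $|p(u)|\ge\delta$ and $|p|\le3\Gamma\le\delta b^{q+3}$. Hence both $bp(u)-p(w)$ and $p(w)$ have the sign of $p$. The symbol with the lower score is therefore neither $\alpha_I$ nor $\beta_I$.

The polynomial $p$ changes sign at most $2q$ times, and each exceptional interval contributes at most two letters. On either side of the common domain, at most one of the two symbols occurs. So the two symbols alternate $O(q^2)$ times. Symbols sharing no kept interval alternate at most once.

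*Step 4: bounding $E$.* Deleting immediate repetitions leaves at least $E/2$ letters, because $\alpha_I\ne\beta_I$. Lemma 6 gives $E\le C_qS\log(2S)$.

Also, each pair of symbols equals $\{\alpha_I,\beta_I\}$ for $O(q^2)$ intervals. At most $nS$ pairs have overlapping domains, as one sees by charging each pair to the piece that starts later. Hence $E\le Cq^2nS$ as well. ∎

### B.2 Propagation through the layers

From now on take $\Gamma=G^{CL}$ with $C$ sufficiently large.

**Lemma 10 (Dependence on one observation time).** *There are numbers $P_1,\dots,P_n$ with the following property. Whenever all inputs other than $t_i$ are fixed, $t_i\mapsto\mathcal T$ is within $1/\Lambda$ of a degree-$q$ spline with at most $P_i$ pieces. Moreover,*
$$\sum_iP_i\le W^L(nH\Upsilon)^k\,\Xi^{CL},\qquad\Upsilon=\min\{n,\ C_qL\log(G\Xi)\}.\tag{4}$$

*Proof.* Treat each feedforward map, attention map and output map, together with its projection, as one stage. We apply each stage to the current splines and approximate the result by degree-$q$ splines, with error at most $3H/\Gamma$.

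Exact and approximate tokens have norm at most $2R^2$. On this set each stage is $(HR)^C$-Lipschitz in the maximum token norm, since projections are nonexpansive and $\|\operatorname{softmax}s-\operatorname{softmax}s'\|_1\le2\|s-s'\|_\infty$. The final error is therefore at most $1/\Lambda$. All scores, values and unprojected outputs are bounded by $\Gamma/2$.

A feedforward map splits each piece into at most $Wq+1$ pieces of degree at most $2q$. With Lemma 8, that stage multiplies the count by at most $W\Xi^C$. It leaves constant tokens constant. The output stage costs a factor $\Xi^C$.

Suppose the score–value splines of a query have $S$ pieces in total. By Lemmas 8 and 9, its attention output needs at most $H\Xi^CS\min\{n,C_q\log2S\}$ pieces. Using only the first term of this minimum shows that $S\le(G\Xi)^{CL}$ at every layer. The output therefore needs at most $H\Upsilon\Xi^CS$ pieces.

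Initially token $i$ is affine in $t_i$ and the others are constant. Say it has $A$ pieces just before the first attention layer. For query $i$ we have $S\le nA$. For any other query, the keys other than $i$ have constant scores and values. Merge them exactly into one key, whose score is the logarithm of their total exponential weight and whose value is their weighted mean. This gives $S\le2A$.

After this layer, the counts are bounded as follows for some $P$: *token $i$ has at most $nP$ pieces and every other token has at most $P$.* Feedforward stages preserve this form. At a later attention layer, a query other than $i$ has
$$S\le(n-1)2P+(n+1)P\le3nP,$$
and query $i$ has $S\le3n^2P$. The form is again preserved, with $P$ multiplied by $nH\Upsilon\Xi^C$.

At the end, $P\le W^Ln^{k-1}(H\Upsilon)^k\Xi^{CL}$. Take $P_i=nP$ when $i$ is the readout position and $P_i=P$ otherwise. Their sum is at most $2nP$. ∎

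### B.3 Proof of Theorem 1

Let $\phi$ be the $N(0,\sigma^2I_2)$ density, and let $\bar\phi(y)$ be the average of $\phi(y-e^{\mathrm i\psi})$ over $\psi$. The function
$$h_y(t)=\phi(y-e^{\mathrm i\omega t})-\bar\phi(y)$$
has period $2\pi/|\omega|$, has mean zero, and is at least $-\bar\phi(y)$. Its integral over any interval therefore has modulus at most $2\pi\bar\phi(y)/|\omega|$.

Pass from $\mathbb E_\omega$ to $\mathbb E_\emptyset$ one observation at a time. With the other observations fixed, the $i$th replacement changes the mean of $F$ by $\iint F\,h_y(t)\,dt\,dy$, where $(t,y)=(t_i,Y_i)$. By Lemma 10, for each $y$ the function $F$ is within $1/\Lambda$ of a $[-1,1]$-valued function of $t$ with at most $qP_i$ monotone pieces. The second mean value theorem bounds the integral over each piece by $4\pi\bar\phi(y)/|\omega|$. Since $\iint|h_y|\le2$, the change is at most
$$\frac{4\pi qP_i}{|\omega|}+\frac2\Lambda\le\frac{15qP_i}{|\omega|}.$$

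Sum over $i$ and apply (4) in two ways.

- Take $q=\lceil CL^2/\eta\rceil$ and $b=2\Gamma^{3/q}$. Then $15q\Upsilon^k\Xi^{CL}\le C_{L,\eta}G^\eta$.
- Take $b=2$ and $q=\lceil3\log_2\Gamma\rceil$. Then $15q\Upsilon^k\Xi^{CL}\le n^k(L\log G)^{CL}$.

This proves (2).

For estimation, let $F$ be $\mathcal T/\Lambda$ clipped to $[-1,1]$. Then $(\mathcal T-\omega)^2\ge(\Lambda F-\omega)^2\ge\omega^2-2\Lambda\omega F$. Since $\omega$ has mean zero, (2) gives $\mathbb E[\omega F]\le\Delta$.

For prediction, let $F_1,F_2$ be the clipped output coordinates. The loss is at least $1-2(F_1\cos\omega\tau+F_2\sin\omega\tau)$. By (2),
$$|\mathbb E_\omega F_j-\mathbb E_\emptyset F_j|\le\min\{2,\Delta/|\omega|\}\le\sqrt{2\Delta/|\omega|}.$$
The claim follows from $\mathbb E|\omega|^{-1/2}=2\Lambda^{-1/2}$, $|\mathbb E\cos\omega\tau|\le1/(\Lambda\tau)$ and $\mathbb E\sin\omega\tau=0$. ∎

## C Proofs for the Transformer Construction

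### C.1 The matching procedure

Replace $Y_i$ by $\widetilde Y_i=Y_i\,\sigma_2(1-|Y_i|^2)$, so that $|\widetilde Y_i|\le1$. By rotation and reflection symmetry,
$$\mathbb E[\widetilde Y_i\mid t_i]=\kappa(t_i)e^{\mathrm i(\varphi+\omega t_i)}\tag{5}$$
with $\kappa$ real. Pairing $y$ with $-y$ in the defining integral shows that $\kappa>0$. It depends continuously on $r(t_i)\in[1/2,1]$, so $\kappa\ge\kappa_0$ for some $\kappa_0=\kappa_0(\sigma)\in(0,1)$.

Set
$$B=2^{k-1},\qquad\beta=\tfrac12\,8^{-2^k}\kappa_0^B,\qquad\rho=\lceil C\beta^{-2}\log\Lambda\rceil,$$
$$g=B\rho,\qquad m=\frac n{2g},\qquad h_\ell=\frac{(8m)^{-\ell}}{4g}.$$
Tile $[0,1/2]$ by $g$ windows of half-length $h_0$. Assign them to the leaves of $\rho$ complete binary trees with $B$ leaves each, keeping mirror images about $1/4$ in the same tree. For a *shift* $\lambda\in[0,1]$, translate every window by $\lambda/B$. The centers in each tree then sum to $B/4+\lambda$.

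Let $J=\lceil\log_2\Lambda\rceil$. For the shift $0$ and each shift $\lambda_j=2^{j-J}$, $0\le j\le J$, run the following procedure on every tree.

- At a leaf with center $c$, each token in the window holds the *item* $(t_i-c,\widetilde Y_i)$. We call the first coordinate its *offset*.
- At a node of height $\ell\in\{1,\dots,k-1\}$, a token holding an item $(u,y)$ of the left child selects the item $(u',y')$ of the right child that minimizes $|u+u'|$. It holds $(u+u',yy')$ if such an item exists and $|u+u'|\le h_\ell$. Otherwise it holds nothing.
- Finally, every token matches $(0,1)$ against the root in the same way, with threshold $h_k$. If this yields an item, the tree *succeeds* and its output $Z$ is the second coordinate. Otherwise $Z=0$.

With the constant in $K$ large enough, $m\ge C2^k\Lambda^{1/k}\log\Lambda$. By Chernoff's inequality, every window of every shift contains between $m/2$ and $2m$ times, except with probability at most $2g(J+2)e^{-m/8}\le\Lambda^{-3}$.

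**Lemma 11 (Success of one tree).** *Fix a shift and condition on which tokens lie in each of its windows, with all counts in $[m/2,2m]$. Then the trees are independent, and each succeeds with probability at least $8^{-2^k}$.*

*Proof.* Conditionally, the times are independent and uniform in their windows. Different trees use disjoint windows, which gives independence.

The items of a node of height $\ell$ are held by tokens of its leftmost window. Given the other windows, these tokens act independently. Each offset is the token's own time plus one of at most $(2m)^\ell$ constants. Its conditional sub-probability density is thus at most $(2m)^\ell/(2h_0)\le1/(2h_\ell)$.

Call an item *isolated* if all other offsets at its node are more than $2h_{\ell+1}$ away. Given the other windows and its own token's time, an item fails to be isolated with probability at most
$$2m\cdot\frac{4h_{\ell+1}}{2h_\ell}=\frac12.$$

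We claim that, averaging over the other windows, each token's offset has density at least $c_\ell/(2h_\ell)$ on $[-h_\ell,h_\ell]$, where $c_\ell=64^{1-2^\ell}$. This holds at $\ell=0$. If it holds at height $\ell$, then isolated offsets have intensity at least $mc_\ell/(8h_\ell)$ on that interval.

An isolated offset $u'$ of the right child is selected whenever $|u+u'|\le h_{\ell+1}$, and the two children are independent. Integrating over $|u'|\le h_\ell/2$, the parent's density on $[-h_{\ell+1},h_{\ell+1}]$ is at least
$$h_\ell\cdot\frac{c_\ell}{2h_\ell}\cdot\frac{mc_\ell}{8h_\ell}=\frac{c_\ell^2/64}{2h_{\ell+1}}.$$
This proves the claim.

At most one isolated root offset lies in $[-h_k,h_k]$. The probability that there is one is therefore at least $2h_k\cdot mc_{k-1}/(8h_{k-1})=c_{k-1}/32\ge8^{-2^k}$. ∎

### C.2 Proof of Theorem 2

**Phase estimates.** All selections depend only on the times. A successful tree multiplies $B$ distinct observations whose times sum to within $h_k$ of $B/4+\lambda$, and $\Lambda h_k\le0.01$. Put $\psi=B\varphi+\omega B/4$. By (5) and Lemma 11, the conditional mean of $e^{-\mathrm i(\psi+\omega\lambda)}Z$ has real part at least $\beta$ and argument in $[-0.01,0.01]$.

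Let $\bar Z_\lambda$ be the average over the $\rho$ trees. By Hoeffding's inequality, it is within $\beta/100$ of its conditional mean, except with probability $\Lambda^{-4}$. Take a union bound over the shifts. With probability at least $1-2\Lambda^{-3}$, the products $U_j=\bar Z_{\lambda_j}\bar Z_0^{\,*}$, where $*$ denotes conjugation, all satisfy
$$|U_j|\ge\beta^2/4,\qquad|\arg U_j-\omega\lambda_j|\le0.06\pmod{2\pi}.$$

**Decoding.** Put $p_j=\chi(40\operatorname{Re}U_j/\beta^2)$ and $p_j'=\chi(40\operatorname{Im}U_j/\beta^2)$. Give the values $\zeta_j=\frac18,\frac38,-\frac38,-\frac18$ the respective weights
$$p_jp_j',\qquad(1-p_j)p_j',\qquad(1-p_j)(1-p_j'),\qquad p_j(1-p_j').$$
If $\zeta_j$ has positive weight, then $2\pi\zeta_j$ is within $\pi/4+\arcsin(0.1)+0.06<\pi/3$ of $\omega\lambda_j$ modulo $2\pi$. For any such choices, write
$$\omega\lambda_j/(2\pi)=z_j+\zeta_j+e_j,\qquad z_j\in\mathbb Z,\quad|e_j|<1/6.$$
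Since $|\omega\lambda_0|\le1$, we have $z_0=0$. Since $\lambda_{j+1}=2\lambda_j$ and $|2e_j-e_{j+1}|<1/2$, the integer $z_{j+1}-2z_j$ is the one nearest to $2\zeta_j-\zeta_{j+1}$. Hence
$$2\pi\Big(\zeta_J+\sum_{j<J}2^{J-1-j}\operatorname{round}(2\zeta_j-\zeta_{j+1})\Big)$$
is within $\pi/3$ of $\omega$.

Let $\widehat\omega$ be the average of this expression under the product of the weights. It obeys the same bound. Each summand involves at most two indices, so $\widehat\omega$ is a polynomial of degree at most four in the $p_j,p_j'$ with $O(J)$ terms. A constant number of feedforward layers computes it exactly.

**Separation of comparisons.** Every threshold test in the matching procedure is decided by signs of forms $\sum_ic_it_i-\gamma$. Here $0\ne c\in\mathbb Z^n$, $\|c\|_1\le2^{k+1}$, and $\gamma$ belongs to a deterministic set of size $O(K)$. A comparison of two partners is decided by
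$$(u+u')^2-(u+u'')^2=(u'-u'')(2u+u'+u''),$$
which is a product of two such forms. Each form lies in $(-\delta,\delta)$ with probability at most $2\delta$. There are at most $CK(2n+1)^{2^{k+1}}$ forms. With $\delta=(n\Lambda)^{-C2^k}$, all have modulus at least $\delta$, except with probability $\Lambda^{-3}$. We work on this event.

**Realization by attention.** Take $R_1=1$, which changes neither $t_i$ nor $\widetilde Y_i$. For each node, every token has a register $(e,u,y)$. It equals $(1,u,y)$ if the token holds an item and is zero otherwise. Ramps of transition width $\delta/2$ compute the leaf registers exactly.

Assign one head to each internal node and one to each final match. A feedforward layer first supplies squared offsets, a constant coordinate, and empty scratch coordinates. With primes denoting the register being matched against, query $i$ gives key $j$ the score
$$\delta^{-3}\big(10e_j'-2u_iu_j'-(u_j')^2\big).$$
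The value matrix copies $(e_j',u_j',y_j')$ into the scratch coordinates.

Suppose inductively that the flags $e$ are exact and the other entries have error at most $\varepsilon\le\delta^3$. If the query holds an item and some key does too, the correct key wins by at least $1/(2\delta)$. The retrieved register then has error at most $\varepsilon+Cne^{-1/(2\delta)}$. If no key holds an item, the head returns zero.

Ramps recover the retrieved flag and the threshold test exactly. Their product with the query's flag is the new flag, by which we multiply $u+u'$ and $yy'$. The new error is at most $3\varepsilon+Cne^{-1/(2\delta)}$. Over $k$ levels it stays below $\delta^3$, which closes the induction. An error of this size is absorbed by the slack in the decoding step.

There are $O(gJ)$ nodes, so width and head count are at most $K$. Each level uses one attention layer and $O(1)$ further blocks. Weights and activations are at most $\delta^{-C}$, so the projections are inactive for $R_2=\delta^{-C}$. Finally take $R_3=\Lambda$. The failure probability is at most $3\Lambda^{-3}\le\Lambda^{-2}$, and the risk is at most $4+(2\Lambda)^2\Lambda^{-2}=8$. ∎

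### C.3 Proofs of Corollaries 3 and 4

Part 1 of Corollary 3 follows from Theorem 2. For part 2, $G=\Lambda^{O(1)}$, so Theorem 1 applies with $\Delta\le\Lambda^{k\gamma+O(\eta)+o(1)}$. This is $o(\Lambda)$ for small $\eta$. ∎

For Corollary 4, apply [1, Theorem 1] to the fixed family $\Theta_0(3)$, as Lemma 7 permits, with $\varepsilon_{\rm grad}=\varepsilon_{\rm gd}=1/n$. It gives a transformer $\mathcal T_0$ with error $C_\alpha\sqrt{\log n/n}$ and failure probability at most $\alpha/20$. The solution is real-analytic near a box containing the parameter–time domain. Polynomials of degree $O(\log n)$ therefore supply the component networks, and $\mathcal T_0$ has $\operatorname{polylog}n$ parameters.

For an integer $l$ with $|l-\omega|\le3$, the pairs $(t_i,e^{-\mathrm ilt_i}Y_i)$ form a context with parameter $(x_0,a,\omega-l)\in\Theta_0(3)$. With $r=O(\log(n\Lambda))$ squarings, a network computes $(1-\mathrm iz/2^r)^{2^r}$, which is within $n^{-2}$ of $e^{-\mathrm iz}$ for $|z|\le8\Lambda$. Using this approximation changes the law of the context by $O(1/n)$ in total variation. There are at most seven admissible $l$. Hence, with probability at least $1-\alpha/2$, applying $\mathcal T_0$ and adding $l$ back to the frequency is accurate for all of them.

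It remains to choose $l$. The construction of Theorem 2 places the same $\widehat\omega$ in every token. Removing binary digits one at a time with ramps gives a network of depth $O(\log\Lambda)$ that returns $\lfloor z\rfloor$ whenever $|z|\le2\Lambda$ and $\operatorname{dist}(z,\mathbb Z)\ge1/8$. Apply it to $\widehat\omega$ and to $\widehat\omega+1/2$, and run both refinements in parallel. Combine them with weights $w$ and $1-w$, where $w=\chi(\frac12-\cos2\pi\widehat\omega)$ and the cosine is approximated as above. When $|\widehat\omega-\omega|\le2$, every branch with positive weight uses an admissible integer. The combination is therefore accurate. ∎

## D Proof of Theorem 5

For the upper bound, take $k=\lfloor\frac12\log_2\log\Lambda\rfloor$ and $n=\lceil K\Lambda^{1/k}\rceil$ in Theorem 2. Then $K=e^{O(\sqrt{\log\Lambda})}$, $n=\Lambda^{O(1/\log\log\Lambda)}$ and $L\log R=\operatorname{polylog}\Lambda$.

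For the lower bound, let $d$ be the largest integer with $2\pi(2d^6)^d\le\Lambda$, so that $d\asymp\log\Lambda/\log\log\Lambda$. Associate with an LWE secret $s$ the frequency
$$\omega=2\pi\sum_{j=1}^ds_jQ^{j-1}\in[-\Lambda,\Lambda].$$
Guess $\|s\|^2$ uniformly from $\{0,\dots,d^4\}$, and suppose the guess is correct. We convert each LWE sample $(\mathbf a,b)$ into an observation of $e^{\mathrm i\omega t}$.

**The observation time.** Draw $u_{d+1}$ uniformly from $[0,1)$. For $j=d,\dots,1$, draw $g_j\in\mathbb Z+u_{j+1}$ with probability proportional to $e^{-g_j^2/(2d^2)}$, and set
$$u_j=(\mathbf a_j+g_j)/Q\bmod1.$$
Because $\mathbf a_j$ is uniform, $u_j$ is uniform among the $Q$ solutions of $Qu_j\equiv u_{j+1}\pmod1$, given $g_j$ and all earlier draws. Thus $t=u_1$ is uniform and $u_j\equiv Q^{j-1}t$. Given $t$, the $g_j$ are independent with the discrete Gaussian laws above. Moreover,
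$$b\equiv\frac{\omega t}{2\pi}+e-\frac{\langle g,s\rangle}Q\pmod1.$$

**Gaussian phase noise.** Add independent Gaussian noise to $b$, raising the variance of $e$ to $(2\pi d^2)^{-2}-d^2\|s\|^2/Q^2$. Since $d^2\|s\|^2/Q^2\le d^{-6}$, we may represent this noise as $e_0-\langle g',s\rangle/Q$, with $g'\sim N(0,d^2I)$ and $e_0$ an independent centered Gaussian.

Write $\phi_v$ for the $N(0,v)$ density. Given $t$, the density of $g_j+g_j'$ at $x$ is
$$\phi_{2d^2}(x)\,\frac{\sum_{y\in\mathbb Z+u_{j+1}}\phi_{d^2/2}(y-x/2)}{\sum_{y\in\mathbb Z+u_{j+1}}\phi_{d^2}(y)}.$$
By Poisson summation, both sums are $1+O(e^{-d^2})$. Up to total variation $e^{-cd^2}$, we therefore have $2\pi b\equiv\omega t+\epsilon\pmod{2\pi}$, with $\epsilon\sim N(0,d^{-4})$ independent of $t$.

**Additive observation noise.** The modulus $\varrho$ of $e^{\mathrm i\omega t}+\sigma\xi$ has a known law that does not depend on $\omega t$. Given $\varrho$, the angular error has density $f(\psi)\propto e^{\kappa\cos\psi}$, where $\kappa=\varrho/\sigma^2$. This density is entire and $2\pi$-periodic.

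Draw $\varrho$ from its law and draw $\epsilon'\sim N(0,d^{-4})$. Abort unless $\kappa\le d$ and $|\epsilon'|\le1/d$. Then
$$\psi\mapsto\operatorname{Re}f(\psi+\mathrm i\epsilon')$$
is a probability density on the circle. It is positive because $d\sinh(1/d)<\pi/2$, and it integrates to one by shifting the contour. Draw $\psi$ from it and output $Y=\varrho e^{\mathrm i(2\pi b+\psi)}$.

Condition on $\varrho$ and on the event $\epsilon^2+\epsilon'^2\le d^{-2}$. The pair $(\epsilon,\epsilon')$ remains rotation invariant. By the mean value property, the angular error of $Y$ has density
$$\mathbb E\operatorname{Re}f(\psi-\epsilon+\mathrm i\epsilon')=f(\psi).$$
That event and the event $\kappa\le d$ each fail with probability at most $e^{-cd^2}$. Thus $(t,Y)$ is within $e^{-cd^2}$ in total variation of a true observation.

**Recovering the secret.** Suppose a transformer meets the requirement of the theorem with $nLWH\log R\le2^{c_1d}$. Each stage is $G^C$-Lipschitz in its input and its weights; see [1, Lemma 14]. Working with $O(L\log G)$ bits therefore computes its output to within $1$. The sampling above is one-dimensional and can be done to this precision in polynomial time. The whole computation is a circuit of size $2^{O(c_1d)}\operatorname{poly}(d)$.

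The converted context is within $ne^{-cd^2}=o(1)$ of a true one. With probability at least $1/2-o(1)$, the computed output is within $3<\pi$ of $\omega$. Rounding gives the integer $\omega/(2\pi)$, whose balanced base-$Q$ digits are the entries of $s$. Including the initial guess, the circuit succeeds with probability $\Omega(d^{-4})$. For small enough $c_1$ this contradicts Assumption 1. Hence
$$\operatorname{cost}(\Lambda)\ge2^{c_1d}=\Lambda^{\Omega(1/\log\log\Lambda)}.\qquad∎$$
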